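\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vt}{\vartheta}

\begin{document}

\title[Tails and growth of Mittag-Leffler queues]{Sharp tails and almost sure growth for queues with Mittag-Leffler inter-event times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mittag-Leffler queue, autonomous service, infinite mean, large deviations, integral test, recurrence, transience}
\subjclass[2020]{Primary: 60K25, 60F15; Secondary: 60F10, 60K05}

\begin{abstract}
We consider a single server queue whose arrivals and service epochs form independent renewal processes with infinite mean inter-event times. The Mittag-Leffler GI/GI/1 queue of Butt, Georgiou and Scalas is the main example. Suppose that the two tails vary regularly, with indices $\alpha$ (arrivals) and $\beta$ (services) in $(0,1)$. We find the exact asymptotics of the probability that the queue length at time $t$ exceeds $k$, for $k$ large compared with the typical number of arrivals and small compared with $t$. We also prove an integral test for the almost sure upper envelope of the queue length. The resulting law of the iterated logarithm does not depend on the server. In the Mittag-Leffler case the server first appears in a $\log\log\log t$ correction, whose critical coefficient is $3/2$ if $\alpha>\beta$ and $3/2-\beta$ if $\alpha\le\beta$. For arbitrary inter-event laws with infinite means we give a necessary and sufficient condition for recurrence, and the lower envelope in the transient case.
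\end{abstract}
\maketitle

\section{Introduction}

The long-time behaviour of a classical single server queue is decided by its load, the ratio of the mean service time to the mean inter-arrival time. If both means are infinite, the load is undefined. One then needs other ways to decide whether the queue keeps emptying and how long it can become. Waiting times in the usual GI/GI/1 queue with two infinite means were studied by Szczotka \cite{Szc}. Mittag-Leffler inter-event times, which are the standard infinite mean analogue of exponential ones, were used in the fractional M/M/1 queue of \cite{CPP}.

Butt, Georgiou and Scalas \cite{BGS} introduced a queue driven by two independent fractional Poisson processes. Arrivals have index $\alpha\in(0,1)$ and scale $\lambda$, and service epochs have index $\beta\in(0,1)$ and scale $\mu$. They proved a functional limit theorem for the queue length $L(t)$ normalised by $t^{\alpha\vee\beta}$. The limit is an inverse stable subordinator if $\alpha>\beta$, a reflected difference of two such processes if $\alpha=\beta$, and zero if $\alpha<\beta$. They showed that the queue empties infinitely often if $\alpha<\beta$, or if $\alpha=\beta$ and $\lambda\le\mu$. They also showed that $\varlimsup L(t)=\infty$ almost surely if $\alpha>\beta$, and with positive probability if $\alpha=\beta$ and $\lambda\ge\mu$.

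Scaling limits for this model and four related ones were obtained by Ascione and Caputo \cite{AC}, who call it the restless queue. A multiclass version is treated in the preprint \cite{GSV}, to which we attribute recurrence in the whole range $\alpha\le\beta$. To our knowledge, neither the tail of the queue length nor its almost sure envelope has been determined.

This article gives sharp forms of the size and growth statements of \cite{BGS}. The two main results hold for all inter-event laws with regularly varying tails of indices $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item Theorem \ref{thm:tail} gives $\P\{L(t)>k\}$ up to a factor $1+o(1)$, for all $k=o(t)$ beyond the typical number of arrivals. One formula covers the three regimes. It also yields the exact tail of the critical limit law of \cite{BGS}.
\item Theorem \ref{thm:upper} replaces the statement $\varlimsup L(t)=\infty$ by an integral test of Kolmogorov--Erd\H{o}s type. For the Mittag-Leffler queue it implies that
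\[
\varlimsup_{t\to\infty}\frac{L(t)}{(\lambda t)^\alpha(\log\log t)^{1-\alpha}}=\frac1{\alpha^\alpha(1-\alpha)^{1-\alpha}}\qquad\text{a.s.}
\]
for all $\beta\in(0,1)$ and $\mu>0$, including the regime in which the scaling limit of \cite{BGS} vanishes. The test itself does depend on $\beta$ when $\alpha\le\beta$.
\end{enumerate}
Theorem \ref{thm:rec} completes the picture with a recurrence criterion and a lower envelope, assuming only that both means are infinite. It is a short consequence of the tests of Erickson \cite{Eri} and Feller \cite{Fel}.

For the arrival process alone, the questions in (1) and (2) concern small values of sums of positive variables. These are classical: see Jain and Pruitt \cite{JP} for tail estimates, and Lipschutz \cite{Lip} and Breiman \cite{Bre} for integral tests. What is new here is the effect of the server. To find it we borrow three ideas. The first is the distributional form of Little's law \cite{HN,BM}. The second is the decomposition of a queue with autonomous service into an ordinary queue and a sequence of vacations \cite{GI,Dos,Fri}. The third is the use of mixtures of exponential martingales in boundary crossing problems \cite{RS,LS}.

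\subsection{Structure of the article}
Section \ref{sec:prelim} defines the model and collects facts about Laplace exponents. The results are stated in Section \ref{sec:results}. The three theorems are proved in Sections \ref{sec:tail}, \ref{sec:upper} and \ref{sec:rec}, and are specialised to Mittag-Leffler laws in Section \ref{sec:ML}. Two lemmas whose proofs follow known lines are proved in Appendices \ref{app:A} and \ref{app:B}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The model}
Let $\{\xi_i\}_{i\ge1}$ and $\{\eta_i\}_{i\ge1}$ be independent i.i.d.\ sequences of strictly positive random variables, distributed as $\xi$ and $\eta$. Customer $n$ arrives at time $A_n=\xi_1+\dots+\xi_n$, and the $n$-th service epoch is $D_n=\eta_1+\dots+\eta_n$. We set $A_0=D_0=0$ and write $N_a(t)$ and $N_d(t)$ for the numbers of arrivals and of service epochs in $(0,t]$.

The queue starts empty. At each service epoch the customer who has waited longest leaves. If nobody is present, the epoch is \emph{unused}. In case of a tie the arrival comes first. As in \cite{BGS}, the queue length is
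\begin{equation}\label{eq:L}
L(t)=\sup_{0\le s\le t}\big\{N_a(t)-N_a(s)-\big(N_d(t)-N_d(s)\big)\big\}.
\end{equation}
For an event indexed by $t$, ``i.o.'' means that it occurs for an unbounded set of times. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\subsection{Laplace exponents}
Put
\[
\Phi(\theta)=-\log\E e^{-\theta\xi},\qquad \Psi(\theta)=-\log\E e^{-\theta\eta}.
\]
Both functions are increasing and concave and vanish at $0$. Hence $\Phi(a\theta)\le a\Phi(\theta)$ for $a\ge1$, and likewise for $\Psi$. Let $\P_\theta$ be the measure under which the $\xi_i$ are i.i.d.\ with law $e^{\Phi(\theta)-\theta x}\P\{\xi\in dx\}$ and the $\eta_i$ are unchanged. Under $\P_\theta$, $\xi$ has mean $\Phi'(\theta)$ and variance $-\Phi''(\theta)$.

Our main assumption is
\begin{equation}\tag{R}
\begin{gathered}
\P\{\xi>t\}\text{ and }\P\{\eta>t\}\text{ vary regularly at infinity}\\
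\text{with indices $-\alpha$ and $-\beta$, where }\alpha,\beta\in(0,1).
\end{gathered}
\end{equation}
We list some standard consequences; see \cite[Chapters 1 and 8]{BGT}. Each statement about $\xi,\Phi,\alpha$ also holds for $\eta,\Psi,\beta$. As $\theta\downarrow0$,
\begin{equation}\label{eq:rv}
\Phi(\theta)\sim\Gamma(1-\alpha)\P\{\xi>1/\theta\},\qquad \Phi(z\theta)/\Phi(\theta)\to z^\alpha .
\end{equation}
For $\operatorname{Re}z>0$ and $x>0$ we have $|1-e^{-zx}|\le C(1+|z|)(1-e^{-x})$. By Vitali's theorem, the second limit therefore holds locally uniformly in $\operatorname{Re}z>0$, together with all derivatives in $z$. In particular,
\begin{equation}\label{eq:der}
\theta\Phi'(\theta)\sim\alpha\Phi(\theta),\qquad -\theta^2\Phi''(\theta)\sim\alpha(1-\alpha)\Phi(\theta).
\end{equation}
Let $\zeta$ be positive stable, with $\E e^{-u\zeta}=e^{-u^\alpha}$. Then
\begin{equation}\label{eq:stable}
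\theta A_m\Rightarrow x^{1/\alpha}\zeta\qquad\text{if }\theta\to0\text{ and }m\Phi(\theta)\to x\in[0,\infty).
\end{equation}
Let $E_\beta(z)=\sum_{j\ge0}z^j/\Gamma(1+\beta j)$ be the Mittag-Leffler function, and let $U(t)=\sum_{j\ge0}\P\{D_j<t\}$. The function $U$ is subadditive. As $t\to\infty$,
\begin{equation}\label{eq:ren}
\Psi(1/t)U(t)\to\frac1{\Gamma(1+\beta)},\qquad \Psi(1/t)N_d(t)\Rightarrow Y,
\end{equation}
where $\E e^{-yY}=E_\beta(-y)$. Finally, $E_\beta(-y)\sim1/(\Gamma(1-\beta)y)$ as $y\to\infty$.

\section{Results}\label{sec:results}

\subsection{The tail of the queue length}
For $r,u\ge0$ define
\begin{align*}
g_r(u)&=\frac1\pi\int_0^1\arg\big(r+s^\alpha e^{i\pi\alpha}\big)\,\frac{u\,ds}{1+u(1-s)},\\
\kappa(r)&=\frac{\sin\pi\beta}{\pi\,\Gamma(1-\beta)}\int_0^\infty\big(1-e^{-g_r(u)}\big)\frac{du}{u^{1+\beta}} .
\end{align*}
The function $\kappa$ is positive, continuous and decreasing. Since $g_0(u)=\alpha\log(1+u)$,
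\[
\kappa(0)=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(1+\beta)\Gamma(1-\beta)}.
\]
The effect of the server is described by
\begin{equation}\label{eq:Omega}
\Omega(\theta,t)=E_\beta\Big(-\frac{\Phi(\theta)}{\Psi(1/t)}\Big)+\kappa\Big(\frac{\Psi(\theta)}{\Phi(\theta)}\Big)\frac{\Psi(1/t)}{\Psi(\theta)} .
\end{equation}

\begin{theorem}[Sharp tails]\label{thm:tail}
Assume {\rm(R)}. Let $t\to\infty$, and let the integer $k$ vary so that $k\Phi(1/t)\to\infty$ and $k/t\to0$. Let $\theta$ solve $k\Phi'(\theta)=t$, and put $H=k\Phi(\theta)-\theta t$. Then
\[
\P\{L(t)>k\}\sim\Omega(\theta,t)\,\P\{N_a(t)\ge k\}\sim\Omega(\theta,t)\,\frac{e^{-H}}{\sqrt{2\pi\alpha H}} .
\]
\end{theorem}

\subsection{The upper envelope}
We parametrise boundaries by a level $h>0$, through
\begin{equation}\label{eq:b}
b(h,t)=\inf_{\theta>0}\frac{h+\theta t}{\Phi(\theta)}.
\end{equation}
Thus $k>b(h,t)$ if and only if $\sup_\theta\{k\Phi(\theta)-\theta t\}>h$. We also set
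\begin{equation}\label{eq:w}
w(\theta,t)=\min\Big\{1,\ \frac{\Psi(1/t)}{\Phi(\theta)}+\frac{\Psi(1/t)}{\Psi(\theta)}\Big\},\qquad c_\alpha=\frac1{\alpha^\alpha(1-\alpha)^{1-\alpha}} .
\end{equation}

\begin{theorem}[Integral test]\label{thm:upper}
Assume {\rm(R)}, and let $h(t)$ be non-decreasing with $h(t)\to\infty$. Then
\[
\P\{L(t)>b(h(t),t)\ \text{i.o.}\}=0\ \text{ or }\ 1
\]
according as
\begin{equation}\label{eq:test}
\int^\infty w\Big(\frac{h(t)}t,t\Big)\sqrt{h(t)}\,e^{-h(t)}\,\frac{dt}t
\end{equation}
converges or diverges. In particular,
\begin{equation}\label{eq:lil}
\varlimsup_{t\to\infty}\frac{L(t)\,\Phi(t^{-1}\log\log t)}{\log\log t}=c_\alpha\qquad\text{a.s.}
\end{equation}
\end{theorem}

\subsection{Recurrence and the lower envelope}
The next theorem does not need (R).

\begin{theorem}\label{thm:rec}
Assume $\E\xi=\E\eta=\infty$, and put $\varrho(x)=x/\E(\eta\wedge x)$.
\begin{enumerate}
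\item If $\E\varrho(\xi)=\infty$, then $\P\{L(t)=0\text{ i.o.}\}=1$.
\item If $\E\varrho(\xi)<\infty$, then $L(t)/N_a(t)\to1$ a.s. Moreover, let $f$ be an increasing bijection of $[0,\infty)$ with $f(t)/t$ non-increasing. Then, almost surely, $\varliminf L(t)/f(t)$ equals $\infty$ if $\E f(\xi)<\infty$, and equals $0$ otherwise.
\end{enumerate}
\end{theorem}

\subsection{The Mittag-Leffler queue}

\begin{corollary}\label{cor:ML}
Let $\P\{\xi>t\}=E_\alpha(-(\lambda t)^\alpha)$ and $\P\{\eta>t\}=E_\beta(-(\mu t)^\beta)$, with $\alpha,\beta\in(0,1)$ and $\lambda,\mu>0$. When $\alpha=\beta$, put $r=(\lambda/\mu)^\alpha$ and $K_r=\kappa(r)+r/\Gamma(1-\alpha)$.
\begin{enumerate}
\item Let $k/t^\alpha\to\infty$ and $k/t\to0$, and put $z=\big(\alpha k/(\lambda t)^\alpha\big)^{1/(1-\alpha)}$. Then
\[
\frac{\P\{L(t)>k\}}{\P\{N_a(t)\ge k\}}\sim
\begin{cases}
E_\beta\big(-(\mu t)^\beta(\lambda t)^{-\alpha}z^\alpha\big)&\text{if }\alpha>\beta,\\
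K_r\,z^{-\alpha}&\text{if }\alpha=\beta,\\
\kappa(0)\,z^{-\beta}&\text{if }\alpha<\beta.
\end{cases}
\]
\item Let $\alpha=\beta$, and let $\Lambda$ be the weak limit of $L(t)/(\lambda t)^\alpha$ found in \cite{BGS}. As $x\to\infty$, with $z=(\alpha x)^{1/(1-\alpha)}$,
\[
\P\{\Lambda>x\}\sim\frac{K_r}{\sqrt{2\pi(1-\alpha)}}\;z^{-\alpha-1/2}\,e^{-(1-\alpha)z/\alpha}.
\]
\item Put $\delta=0$ if $\alpha>\beta$, and $\delta=\beta$ if $\alpha\le\beta$. For non-decreasing $h(t)\to\infty$,
\[
\P\{L(t)>c_\alpha(\lambda t)^\alpha h(t)^{1-\alpha}\text{ i.o.}\}=0\ \text{ or }\ 1
\]
according as $\int^\infty h(t)^{1/2-\delta}e^{-h(t)}t^{-1}dt$ converges or diverges. For $h(t)=\log\log t+a\log\log\log t$, the probability is $1$ exactly when $a\le3/2-\delta$.
\item If $\alpha\le\beta$, then $L(t)=0$ i.o.\ almost surely. If $\alpha>\beta$, then almost surely $\varliminf L(t)(\log t)^a/t^\alpha$ is $\infty$ for $a>1$ and $0$ for $a\le1$.
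\end{enumerate}
\end{corollary}

\begin{remark}
A remark in \cite{BGS} suggests two strengthenings for $\alpha=\beta$. The first is that $\varlimsup L(t)=\infty$ has probability one when $\lambda\ge\mu$. By part (3), this is true for all $\lambda,\mu$. The second is that $\varlimsup$ could be replaced by $\varliminf$ when $\lambda>\mu$. By part (4), it cannot.
\end{remark}

\section{The tail of the queue length}\label{sec:tail}

\subsection{Two decompositions}
The two lemmas of this subsection hold for arbitrary laws. Let $\nu_n$ be the index of the epoch at which customer $n$ leaves, with $\nu_0=0$. Put
\[
n_t=\min\{n:D_{\nu_n}>t\},\qquad \sigma(t)=A_{n_t}.
\]
Thus $\sigma(t)$ is the arrival time of the first customer who has not left by time $t$. It may exceed $t$.

\begin{lemma}\label{lem:little}
Fix $T\ge0$ and put $\widetilde A_k=A_{n_T+k}-A_{n_T}$. The sequence $\{\widetilde A_k\}$ is distributed as $\{A_k\}$ and is independent of $\sigma(T)$. For $t\ge T$ and integers $k\ge0$,
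\[
L(t)>k\quad\Longrightarrow\quad \sigma(T)+\widetilde A_k\le t,
\]
and for $t=T$ the converse holds too.
\end{lemma}

\begin{proof}
The event $\{n_T=n\}$ is determined by $\xi_1,\dots,\xi_n$ and the service epochs, which gives the first claim. The customers present at time $t$ are those numbered from $n_t$ to $N_a(t)$. So $L(t)>k$ if and only if $A_{n_t+k}\le t$. It remains to note that $n_t\ge n_T$.
\end{proof}

The second lemma is the vacation decomposition of \cite{GI,Dos}. It is proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:vac}
The queue can be built from $\{A_n\}$ and two copies $\{D'_n\}$, $\{D''_n\}$ of $\{D_n\}$, all three independent, so that for every $n\ge1$
\[
\nu_n=n-1+R(I_n),
\]
where $I_n=\max_{1\le j\le n}(A_j-D'_{j-1})$ and $R(x)=\min\{j\ge0:D''_j\ge x\}$.
\end{lemma}

We set $I_0=0$. Note that $\E R(x)=U(x)$.

\subsection{The effect of the server}
Assume (R) for the rest of this section. Let $e_\theta$ be an independent exponential variable of rate $\theta$, and put $N=N_a(e_\theta)$. Both $N$ and $N_d(e_\theta)$ are geometric:
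\begin{equation}\label{eq:geom}
\P\{N\ge j\}=e^{-j\Phi(\theta)},\qquad \P\{N_d(e_\theta)\ge j\}=e^{-j\Psi(\theta)}.
\end{equation}

\begin{lemma}\label{lem:idle}
If $\theta\to0$ along a sequence on which $\Psi(\theta)/\Phi(\theta)\to r<\infty$, then
\[
\Psi(\theta)\,\E U(I_N)\to\Gamma(1-\beta)\kappa(r).
\]
\end{lemma}

\begin{proof}
Fix $u>0$ and write $q=e^{-\Phi(\theta)}$. Given the two renewal processes, the event $N=n$ has probability $e^{-\theta A_n}(1-e^{-\theta\xi_{n+1}})$. For $n\ge1$, the variable $I_n-\xi_1$ is the maximum up to step $n-1$ of the random walk with increments $\xi_{j+1}-(D'_j-D'_{j-1})$. Hence
\[
\E e^{-u\theta I_N}=1-q+e^{-\Phi(\theta+u\theta)}(1-q)\sum_{m\ge0}q^m\,\E_\theta\exp\Big(-u\theta\max_{0\le j\le m}(A_j-D_j)\Big).
\]
Spitzer's identity \cite{Spi} states that, for a random walk $S_m$ started at $0$, for $0<q<1$ and for $v>0$,
\[
(1-q)\sum_{m\ge0}q^m\E e^{-v\max_{j\le m}S_j}=\exp\Big(-\sum_{m\ge1}\frac{q^m}m\E\big(1-e^{-vS_m^+}\big)\Big).
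\]
Applying it under $\P_\theta$ gives
\[
\E e^{-u\theta I_N}=1-q+e^{-\Phi(\theta+u\theta)}\exp\Big(-\sum_{m\ge1}\frac{a_m}m\Big),
\]
where
\[
a_m=\E\Big[e^{-\theta A_m}\big(1-e^{-u\theta(A_m-D_m)^+}\big)\Big]\le\min\big\{e^{-m\Phi(\theta)},\,(1+u)m\Phi(\theta)\big\}.
\]

Write $\sum a_m/m$ as the integral over $x>0$ of $a_m/(m\Phi(\theta))$, with $m=\lceil x/\Phi(\theta)\rceil$. The integrand is at most $\min\{e^{-x}/x,1+u\}$. If $r>0$, then necessarily $\alpha=\beta$. If $r=0$, then $\theta D_m\to0$ in probability. In both cases \eqref{eq:stable} gives
\[
(\theta A_m,\theta D_m)\Rightarrow x^{1/\alpha}\zeta\cdot(1,S),\qquad S=r^{1/\alpha}\zeta'/\zeta,
\]
where $\zeta'$ is an independent copy of $\zeta$. By dominated convergence and Frullani's integral,
\begin{align*}
\sum_{m\ge1}\frac{a_m}m&\to\E\int_0^\infty\Big(e^{-x^{1/\alpha}\zeta}-e^{-x^{1/\alpha}\zeta(1+u(1-S)^+)}\Big)\frac{dx}x\\
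&=\alpha\,\E\log\big(1+u(1-S)^+\big)=\alpha\int_0^1\frac{u\,\P\{S\le s\}}{1+u(1-s)}\,ds .
\end{align*}
The ratio of two independent positive stable variables has Lamperti's law \cite{Lam,Jam}, so that $\P\{S\le s\}=(\pi\alpha)^{-1}\arg(r+s^\alpha e^{i\pi\alpha})$. The limit is therefore $g_r(u)$. Hence $\theta I_N\Rightarrow I$, where $\E e^{-uI}=e^{-g_r(u)}$.

By \eqref{eq:ren} and monotonicity, $\Psi(\theta)U(x/\theta)\to x^\beta/\Gamma(1+\beta)$ uniformly on bounded sets. By subadditivity, $\Psi(\theta)U(x/\theta)\le C(1+x)$. Since $\theta I_N\le\theta e_\theta$, the variables $\Psi(\theta)U(I_N)$ are uniformly integrable, and
\[
\Psi(\theta)\E U(I_N)\to\frac{\E I^\beta}{\Gamma(1+\beta)}=\frac{\beta}{\Gamma(1+\beta)\Gamma(1-\beta)}\int_0^\infty\big(1-e^{-g_r(u)}\big)\frac{du}{u^{1+\beta}} .
\]
By the reflection formula for $\Gamma$, this equals $\Gamma(1-\beta)\kappa(r)$.
\end{proof}

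We shall use two properties of the function $w$ in \eqref{eq:w}. It is non-increasing in $\theta$. By concavity of $\Phi$ and $\Psi$, it changes by a bounded factor when $\theta$ and $t$ do.

\begin{proposition}\label{prop:sigma}
As $\theta\to0$ and $\theta t\to\infty$,
\[
\E e^{-\theta\sigma(t)}\sim\Omega(\theta,t)\asymp w(\theta,t).
\]
\end{proposition}

\begin{proof}
Put
\[
y=\frac{\Phi(\theta)}{\Psi(1/t)},\qquad d=\frac{\Psi(1/t)}{\Psi(\theta)},\qquad r_\theta=\frac{\Psi(\theta)}{\Phi(\theta)}=\frac1{yd}.
\]
Regular variation gives $d\to0$. We have $E_\beta(-y)\asymp1\wedge y^{-1}$. If $r_\theta\le1$, then $\kappa(r_\theta)\asymp1$. If $r_\theta>1$, then $\kappa(r_\theta)\le\kappa(0)$ and $d\le1\wedge y^{-1}$. In both cases $\Omega\asymp(1\wedge y^{-1})+d\asymp w$.

For the first relation we may pass to a subsequence and assume that $y\to y_0$ and $r_\theta\to r$ in $[0,\infty]$. Write $\nu=\nu_N$. Since $\sigma(t)\le e_\theta$ if and only if $n_t\le N$,
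\begin{equation}\label{eq:stop}
\E e^{-\theta\sigma(t)}=\P\{D_\nu>t\}=\P\{N_d(t)<\nu\}.
\end{equation}
No epoch after $e_\theta$ is unused while one of the first $N$ customers remains. Therefore
\begin{equation}\label{eq:sand}
N\le\nu\le N+N_d(e_\theta).
\end{equation}

\emph{Case 1: $y_0<\infty$.} By \eqref{eq:geom}, $\Psi(1/t)\E N_d(e_\theta)\le d\to0$. The variable $\Phi(\theta)N$ is independent of $N_d(t)$ and converges in law to a standard exponential variable $e_1$. By \eqref{eq:ren} and \eqref{eq:sand}, the probability in \eqref{eq:stop} tends to $\P\{y_0Y<e_1\}=E_\beta(-y_0)>0$. This is also the limit of $\Omega$.

\emph{Case 2: $y_0=\infty$.} Put $\ell=1/\Phi(\theta)+1/\Psi(\theta)$, so that $\ell\Psi(1/t)\to0$. We have
\begin{equation}\label{eq:Enu}
\E\nu\sim\frac1{\Phi(\theta)}+\frac{\Gamma(1-\beta)\kappa(r_\theta)}{\Psi(\theta)}\asymp\ell .
\end{equation}
For $r=\infty$ this follows from \eqref{eq:geom} and \eqref{eq:sand}. For $r<\infty$ it follows from Lemma \ref{lem:idle}, because $\E\nu=\E(N-1)^++\E U(I_N)$ by Lemma \ref{lem:vac}.

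By \eqref{eq:geom} and \eqref{eq:sand}, $\nu/\ell$ is bounded in $L^2$. For each fixed $K$, $D_{\lceil K\ell\rceil}/t\to0$ in probability, by \eqref{eq:stable}. Hence $D_\nu/t\to0$ in probability. For each $v>0$ it follows that $\E[\nu e^{-vD_\nu/t}]\sim\E\nu$.

The event $\{\nu>j\}$ is determined by the arrivals, $e_\theta$ and $\eta_1,\dots,\eta_j$. Writing $1-e^{-vD_\nu/t}$ as a telescoping sum, we obtain
\[
1-\E e^{-vD_\nu/t}=\big(1-e^{-\Psi(v/t)}\big)\,\E\sum_{j=0}^{\nu-1}e^{-vD_j/t}\sim v^\beta\,\Psi(1/t)\,\E\nu .
\]
Equivalently, for every $v>0$,
\[
\int_0^\infty e^{-vx}\,\frac{\P\{D_\nu>xt\}}{\Psi(1/t)\E\nu}\,dx\to v^{\beta-1}=\int_0^\infty e^{-vx}\frac{x^{-\beta}}{\Gamma(1-\beta)}\,dx .
\]
By the continuity theorem for Laplace transforms, the corresponding measures converge vaguely. Their densities are monotone in $x$ and the limiting density is continuous, so the densities converge at every $x>0$. Taking $x=1$ and using \eqref{eq:Enu},
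\[
\P\{D_\nu>t\}\sim\frac{\Psi(1/t)\E\nu}{\Gamma(1-\beta)}\sim\frac1{\Gamma(1-\beta)y}+\kappa(r_\theta)d\sim\Omega(\theta,t).\qedhere
\]
\end{proof}

\subsection{The proof of Theorem \ref{thm:tail}}
The function $\Phi'$ is strictly decreasing and $\Phi'(0+)=\infty$. Since $t/k\to\infty$, the root $\theta$ exists for large $t$, is unique, and tends to $0$. By \eqref{eq:der},
\[
k\Phi(1/t)\sim\frac{\Phi'(1/t)}{\alpha\Phi'(\theta)} .
\]
The right side stays bounded along any subsequence on which $\theta t$ is bounded. Hence $\theta t\to\infty$, and \eqref{eq:der} gives
\begin{equation}\label{eq:H}
H\sim(1-\alpha)k\Phi(\theta)\sim\frac{1-\alpha}\alpha\,\theta t\to\infty .
\end{equation}
We need a saddle point estimate of the type found in \cite{JP}. It is proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:llt}
In the setting of Theorem \ref{thm:tail}, define $\gamma_t(x)$ for $x\ge0$ by
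\[
\P\{A_k\le t-x/\theta\}=\gamma_t(x)\,e^{-x}\,\frac{e^{-H}}{\sqrt{2\pi\alpha H}} .
\]
Then $\sup_x\gamma_t(x)\le C$ for large $t$, and $\gamma_t\to1$ uniformly on bounded sets.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
The asymptotics of $\P\{N_a(t)\ge k\}$ is the case $x=0$ of Lemma \ref{lem:llt}. By Lemma \ref{lem:little},
\[
\P\{L(t)>k\}=\frac{e^{-H}}{\sqrt{2\pi\alpha H}}\;\E\big[\gamma_t(\theta\sigma(t))\,e^{-\theta\sigma(t)}\big].
\]
Proposition \ref{prop:sigma}, applied at $\theta$ and at $\theta/2$, shows that for every $K>0$
\[
\E\big[e^{-\theta\sigma(t)};\,\theta\sigma(t)>K\big]\le e^{-K/2}\,\E e^{-\theta\sigma(t)/2}\le Ce^{-K/2}\,\E e^{-\theta\sigma(t)},
\]
with $C$ independent of $K$. Let $t\to\infty$ and then $K\to\infty$. By Lemma \ref{lem:llt},
\[
\E\big[\gamma_t(\theta\sigma(t))e^{-\theta\sigma(t)}\big]\sim\E e^{-\theta\sigma(t)}\sim\Omega(\theta,t).\qedhere
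\]
\end{proof}

\section{The upper envelope}\label{sec:upper}

Assume (R) throughout this section.

\subsection{A crossing estimate for the arrivals}
For $\vt,h>0$ put
\[
f_k(\theta)=k\Phi(\theta)-\theta A_k,\qquad M=M(\vt,h)=\Big\lfloor\frac{2h}{(1-\alpha)\Phi(\vt)}\Big\rfloor,
\]
and define
\[
Z(\vt,h)=\max_{0\le k\le M}\ \max_{\vt\le\theta\le4\vt}f_k(\theta).
\]

\begin{lemma}\label{lem:cross}
There are constants $c,C$ such that, for all sufficiently small $\vt$, all sufficiently large $h$ and all real $x$,
\[
\P\{Z(\vt,h)\ge x\}\le C\sqrt h\,e^{-x},\qquad \P\{Z(\vt,h)\ge h+20\}\ge c\sqrt h\,e^{-h}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:der}, on the interval $[\vt,4\vt]$ we have
\begin{equation}\label{eq:curv}
-f_k''\asymp k\Phi(\vt)/\vt^2 .
\end{equation}
Divide this interval into $\lceil\sqrt h\,\rceil$ equal parts. For $k\le M$ we have $|f_k''|\le Ch/\vt^2$. So the maximum of $f_k$ exceeds its maximum over the division points by at most a constant. For fixed $\theta$, the sequence $e^{f_k(\theta)}$ is a positive martingale of mean one, whence $\P\{\sup_kf_k(\theta)\ge x\}\le e^{-x}$. Summing over the division points proves the upper bound.

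For the lower bound we mix these martingales, as in \cite{RS,LS}. Let $\tau$ be the first $k$ with $\max_{[\vt,4\vt]}f_k\ge h+20$. For $\theta\in[\vt,4\vt]$, the mean and variance of $f_M(\theta)$ under $\P_\theta$ satisfy
\[
M\big(\Phi(\theta)-\theta\Phi'(\theta)\big)\ge\tfrac32h,\qquad M\theta^2|\Phi''(\theta)|\le Ch .
\]
By Chebyshev's inequality, $\P_\theta\{\tau\le M\}\ge1/2$. Changing measure and averaging over $\theta$ gives
\begin{equation}\label{eq:mix}
\frac12\le\E\Big[\frac1{3\vt}\int_\vt^{4\vt}e^{f_\tau(\theta)}\,d\theta\,;\ \tau\le M\Big].
\end{equation}

One step increases $f_k(\theta)$ by at most $\Phi(4\vt)\le1$, so $f_\tau\le h+21$ on $[\vt,4\vt]$. Also $\tau\Phi(4\vt)\ge h$, so \eqref{eq:curv} gives $f_\tau''\le-ch/\vt^2$. Let $\hat\theta$ maximise $f_\tau$ on the interval. Then $f_\tau'(\hat\theta)(\theta-\hat\theta)\le0$ there, and
\[
f_\tau(\theta)\le h+21-ch(\theta-\hat\theta)^2/\vt^2 .
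\]
The average over $\theta$ in \eqref{eq:mix} is therefore at most $Ce^h/\sqrt h$. It follows that $\P\{\tau\le M\}\ge c\sqrt h\,e^{-h}$.
\end{proof}

\subsection{The proof of Theorem \ref{thm:upper}}
We first locate the infimum in \eqref{eq:b}. The derivative of $(h+\theta t)/\Phi(\theta)$ has the sign of
\[
\Phi(\theta)/\Phi'(\theta)-\theta-h/t .
\]
The function $\Phi/\Phi'-\theta$ has derivative $-\Phi\Phi''/(\Phi')^2>0$, and is asymptotic to $(1-\alpha)\theta/\alpha$ at $0$. So, as $h/t\to0$, the infimum is attained at a unique point $\theta_*$, and
\begin{equation}\label{eq:star}
\theta_*\sim\frac{\alpha h}{(1-\alpha)t},\qquad b(h,t)\sim\frac h{(1-\alpha)\Phi(\theta_*)}\sim\frac{c_\alpha h}{\Phi(h/t)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1: reductions.} The integrand in \eqref{eq:test} is non-increasing in $h\ge1$, and $b$ is non-decreasing in $h$. The integral converges for $h_0(t)=2\log\log t$. Replacing $h$ by $h\wedge h_0$ thus does not affect convergence. It adds to the crossing times only those of $h_0$, and these are a.s.\ bounded once the theorem is known for $h_0$. So we may assume $h\le h_0$.

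Put $h_j=h(2^j)$ and
\[
w_j=w(h_j2^{-j},2^j),\qquad p_j=w_j\sqrt{h_j}\,e^{-h_j}.
\]
All indices $i,j$ below are sufficiently large. The part of \eqref{eq:test} over $[2^j,2^{j+1}]$ lies between $cp_{j+1}$ and $Cp_j$. Hence \eqref{eq:test} converges if and only if $\sum p_j<\infty$.

\smallskip
\emph{Step 2: the convergent case.} Put $T=2^j$ and $\vt=\alpha h_j/(3(1-\alpha)T)$. Suppose that $L(t)>b(h(t),t)$ for some $t\in[T,2T]$. Let $k=\lfloor b(h_j,t)\rfloor$, and let $\theta_*$ be the minimiser for $b(h_j,t)$. By \eqref{eq:star}, $\theta_*\in[\vt,4\vt]$ and $k\le M(\vt,h_j)$.

Since $L(t)>k$, Lemma \ref{lem:little} gives $\widetilde A_k\le t-\sigma(T)$. Therefore
\[
k\Phi(\theta_*)-\theta_*\widetilde A_k\ge\big(b(h_j,t)-1\big)\Phi(\theta_*)-\theta_*t+\theta_*\sigma(T)\ge h_j-1+\vt\sigma(T).
\]
So the statistic $Z(\vt,h_j)$, computed from $\{\widetilde A_k\}$, is at least $h_j-1+\vt\sigma(T)$. This statistic is independent of $\sigma(T)$. By Lemma \ref{lem:cross} and Proposition \ref{prop:sigma}, a crossing in $[T,2T]$ has probability at most
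\[
C\sqrt{h_j}\,e^{-h_j}\,\E e^{-\vt\sigma(T)}\le Cp_j .
\]
The Borel--Cantelli lemma settles the convergent case.

\smallskip
\emph{Step 3: events that force a crossing.} From now on assume $\sum p_j=\infty$. Put
\[
\vt_j=\frac{4h_j}{(1-\alpha)2^j},\quad s_j=\frac1{\vt_j},\quad m_j=\Big\lceil\frac1{\Phi(\vt_j)}\Big\rceil,\quad m_j'=\Big\lceil\frac1{\Psi(\vt_j)}\Big\rceil,
\]
and $M_j=M(\vt_j,h_j)$. Let $Z_j$ be the statistic $Z(\vt_j,h_j)$ computed from $\xi_{m_j+1},\xi_{m_j+2},\dots$. Define
\begin{align*}
\mathcal A_j&=\{s_j<A_{m_j}\le2s_j\}\cap\{Z_j\ge h_j+20\},\\
\mathcal B_j&=\{\eta_n>2^j\text{ for some }n\le m_j+m_j'\},\\
\mathcal D_j&=\mathcal B_j\cap\{N_d(2^j)-N_d(s_j)\le m_j\},
\end{align*}
and $\mathcal F_j=\mathcal A_j\cap\mathcal D_j$.

On $\mathcal F_j$, let $k$ and $\theta$ attain the maximum in $Z_j$, and put $t=A_{m_j+k}$. Since $Z_j\ge0$ and $\Phi$ is concave,
\[
t-A_{m_j}\le k\Phi(\theta)/\theta\le M_j\Phi(\vt_j)/\vt_j\le2^{j-1}.
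\]
Hence $s_j<t\le2^j$. Taking $s=s_j$ in \eqref{eq:L} gives $L(t)\ge k-m_j$. Also $m_j\Phi(\theta)\le5$ and $\theta A_{m_j}\le8$. Therefore
\[
\big(L(t)-m_j\big)\Phi(\theta)-\theta t\ge Z_j-2m_j\Phi(\theta)-\theta A_{m_j}\ge h_j+2>h(t).
\]
By \eqref{eq:b}, we have shown that
\begin{equation}\label{eq:force}
\text{on }\mathcal F_j,\qquad L(t)-b(h(t),t)>m_j\quad\text{for some }t>s_j .
\end{equation}

We next estimate $\P(\mathcal F_j)$. The two events defining $\mathcal A_j$ are independent. By \eqref{eq:stable} and Lemma \ref{lem:cross},
\[
\P(\mathcal A_j)\asymp\sqrt{h_j}\,e^{-h_j}.
\]
Write $\bar F(x)=\P\{\eta>x\}$. A union bound and \eqref{eq:rv} give $\P(\mathcal B_j)\le Cw_j$. For a lower bound, consider two ways in which $\mathcal D_j$ can occur.
\begin{itemize}
\item We have $\eta_n>2^j$ for some $n\le m_j$. This has probability at least $c\min\{1,m_j\bar F(2^j)\}$.
\item We have $D_{n-1}\le s_j$ and $\eta_n>2^j$ for some $n\le m_j'$. These events are disjoint for different $n$. By \eqref{eq:stable}, their union has probability at least $m_j'\P\{D_{m_j'}\le s_j\}\bar F(2^j)\ge cm_j'\bar F(2^j)$.
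\end{itemize}
Thus $\P(\mathcal D_j)\asymp\P(\mathcal B_j)\asymp w_j$. Arrivals and services are independent, so $\P(\mathcal F_j)\asymp p_j$.

\smallskip
\emph{Step 4: correlations.} Let $i<j$ and $\varepsilon=2^{-\alpha(j-i)/2}$. We claim that
\begin{equation}\label{eq:pair}
\P(\mathcal F_i\cap\mathcal F_j)\le C\,\P(\mathcal F_i)\big(\P(\mathcal F_j)+\varepsilon\big).
\end{equation}
The event $\mathcal A_i$ depends only on the first $n_*=m_i+M_i$ inter-arrival times, and $n_*\le Ch_i/\Phi(\vt_i)$. We have $\vt_j=(h_j/h_i)2^{i-j}\vt_i$. Concavity and Potter's bound \cite[Theorem 1.5.6]{BGT} then give
\[
n_*\Phi(4\vt_j)\le Ch_j\,\frac{\Phi(2^{i-j}\vt_i)}{\Phi(\vt_i)}\le C_1\varepsilon h_j .
\]
Let $Z_j'$ be the statistic $Z(\vt_j,h_j)$ computed from the $\xi_n$ with $n>n_*\vee m_j$. It is independent of $\mathcal A_i$. Each omitted step contributes at most $\Phi(4\vt_j)$ to $Z_j$, so $Z_j\le Z_j'+C_1\varepsilon h_j$. By Lemma \ref{lem:cross},
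\begin{equation}\label{eq:cond}
\P(\mathcal A_j\mid\mathcal A_i)\le C\sqrt{h_j}\,\exp(-h_j+C_1\varepsilon h_j).
\end{equation}

Suppose first that $\varepsilon h_j>1$. If $C_1\varepsilon\le1/2$, the right side of \eqref{eq:cond} is at most $C/h_j\le C\varepsilon$. If $C_1\varepsilon>1/2$, the bound $\P(\mathcal A_j\mid\mathcal A_i)\le C\varepsilon$ is trivial. In either case
\[
\P(\mathcal F_i\cap\mathcal F_j)\le\P(\mathcal D_i)\,\P(\mathcal A_i\cap\mathcal A_j)\le C\varepsilon\,\P(\mathcal F_i).
\]

Suppose next that $\varepsilon h_j\le1$. Then \eqref{eq:cond} gives $\P(\mathcal A_j\mid\mathcal A_i)\le C\P(\mathcal A_j)$. Also $2^{j-i}\ge h_j^{2/\alpha}$, which implies $s_j\ge2^i$. On $\mathcal B_i$, consider the first $n$ with $\eta_n>2^i$. For $\mathcal B_j$ to occur, either this $\eta_n$ exceeds $2^j$, or a later one with index at most $m_j+m_j'$ does. Hence
\[
\P(\mathcal B_j\mid\mathcal B_i)\le\frac{\bar F(2^j)}{\bar F(2^i)}+\P(\mathcal B_j)\le\frac{\bar F(2^j)}{\bar F(s_j)}+\P(\mathcal B_j)\le Cw_j .
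\]
So $\P(\mathcal D_i\cap\mathcal D_j)\le C\P(\mathcal D_i)\P(\mathcal D_j)$, and \eqref{eq:pair} holds in this case too.

\smallskip
\emph{Step 5: conclusion.} We have $\sum\P(\mathcal F_j)=\infty$. By \eqref{eq:pair}, for large $n$,
\[
\sum_{i,j\le n}\P(\mathcal F_i\cap\mathcal F_j)\le C\Big(\sum_{j\le n}\P(\mathcal F_j)\Big)^2 .
\]
The Kochen--Stone lemma \cite{KS} gives $\P\{\mathcal F_j\text{ i.o.}\}\ge1/C$. Since $s_j,m_j\to\infty$, \eqref{eq:force} shows that the event
\[
\Big\{\varlimsup_{t\to\infty}\big(L(t)-b(h(t),t)\big)=\infty\Big\}
\]
has positive probability. A permutation of the first $n$ pairs $(\xi_i,\eta_i)$ changes $N_a$ and $N_d$ by at most $n$. By \eqref{eq:L}, it changes $L$ by at most $4n$. The event is therefore exchangeable, and by the Hewitt--Savage law it has probability one.

To obtain \eqref{eq:lil}, take $h(t)=a\log\log t$. Concavity of $\Psi$ gives $1/h\le w(h/t,t)\le1$ for $h\ge1$. So \eqref{eq:test} converges for $a>1$ and diverges for $0<a<1$. By \eqref{eq:star},
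\[
b(h(t),t)\sim a^{1-\alpha}c_\alpha\,\frac{\log\log t}{\Phi(t^{-1}\log\log t)} .
\]
Letting $a\to1$ from both sides completes the proof.
\end{proof}

\section{Recurrence and the lower envelope}\label{sec:rec}

We use two results on a random walk $S_n$ whose step $X$ satisfies $\E|X|=\infty$.
\begin{itemize}
\item Erickson \cite{Eri}: suppose that $\P\{X<0\}>0$ and put $m_-(x)=\E(X^-\wedge x)$. If $\E[X/m_-(X);X>0]<\infty$, then $S_n\to-\infty$ a.s. Otherwise $\varlimsup S_n=\infty$ a.s.
\item Feller \cite{Fel}: if $a_n>0$ and $a_n/n$ is non-decreasing, then $\varlimsup|S_n|/a_n$ is a.s.\ $0$ or $\infty$ according as $\sum\P\{|X|\ge a_n\}$ converges or diverges.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
Set $\varrho(0)=\varrho(0+)=1$. The function $\varrho$ is non-decreasing. It is also subadditive, because $\varrho(x)/x$ is non-increasing.

Fix an integer $K\ge1$ and let $X=A_K-\eta$, with independent terms. Choose $x_0$ so that $\P\{A_K\le x_0\}$ and $\P\{\eta\le x_0\}$ are at least $1/2$. Then
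\[
\tfrac12\big(\E(\eta\wedge x)-x_0\big)\le m_-(x)\le\E(\eta\wedge x).
\]
As $\E\eta=\infty$, it follows that $\E|X|=\infty$ and that Erickson's expectation is finite if and only if $\E\varrho(X^+)<\infty$. Moreover,
\[
\tfrac12\E\varrho(\xi)-\varrho(x_0)\le\E\varrho(X^+)\le K\,\E\varrho(\xi),
\]
where the left inequality uses $\xi_1\le X^++x_0$ on $\{\eta\le x_0\}$. So, for every $K$, Erickson's expectation is finite if and only if $\E\varrho(\xi)<\infty$.

(1) Taking $K=1$, we find that $I_n\to\infty$ a.s.\ in Lemma \ref{lem:vac}. The number of unused epochs before customer $n$ leaves is $\nu_n-n=R(I_n)-1$, which therefore tends to infinity. The queue is empty at each unused epoch.

(2) For every $K$ we have $A_{Kn}-D_n\to-\infty$ a.s. Hence $N_a(t)\ge KN_d(t)$ for all large $t$. Since $N_a-N_d\le L\le N_a$, we get $L(t)/N_a(t)\to1$.

Now fix $B>0$ and apply Feller's theorem to $A_n$ with $a_n=f^{-1}(n/B)$. The series converges if and only if $\E f(\xi)<\infty$. If it converges, then $A_n\le a_n$ eventually, and taking $n=N_a(t)+1$ gives $Bf(t)\le N_a(t)+1$ for large $t$. If it diverges, then $A_n>a_n$ infinitely often, and for these $n$ we have $N_a(a_n)<n=Bf(a_n)$. Since $B$ is arbitrary, the claim follows.
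\end{proof}

\section{The Mittag-Leffler queue}\label{sec:ML}

\begin{proof}[Proof of Corollary \ref{cor:ML}]
Here (R) holds, with
\[
\Phi(\theta)=\log\big(1+(\theta/\lambda)^\alpha\big),\qquad\Psi(\theta)=\log\big(1+(\theta/\mu)^\beta\big).
\]

(1) The equation $k\Phi'(\theta)=t$ gives $\theta t\sim z$. Hence
\[
\frac{\Psi(1/t)}{\Psi(\theta)}\sim z^{-\beta},\qquad\frac{\Phi(\theta)}{\Psi(1/t)}\sim(\mu t)^\beta(\lambda t)^{-\alpha}z^\alpha .
\]
In the three cases, $\Psi(\theta)/\Phi(\theta)$ tends to $\infty$, $r$ and $0$ respectively. Substitute in \eqref{eq:Omega}. The second term is negligible when $\alpha>\beta$, and the first is negligible when $\alpha<\beta$. When $\alpha=\beta$, the first term is asymptotic to $rz^{-\alpha}/\Gamma(1-\alpha)$.

(2) Theorem \ref{thm:tail} holds along every admissible sequence $(k,t)$. So for each $\varepsilon>0$ there is a $K$ such that its relative error is below $\varepsilon$ whenever $t$, $k\Phi(1/t)$ and $t/k$ all exceed $K$. Take a continuity point $x>K$ of the law of $\Lambda$, put $k=\lfloor x(\lambda t)^\alpha\rfloor$, and let $t\to\infty$. Then $\theta t\to z$ and $H\to(1-\alpha)z/\alpha$. Hence $\P\{\Lambda>x\}$ is within a factor $1\pm\varepsilon$ of
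\[
\big(E_\alpha(-z^\alpha/r)+\kappa(r)z^{-\alpha}\big)\frac{e^{-(1-\alpha)z/\alpha}}{\sqrt{2\pi(1-\alpha)z}} .
\]
By right-continuity this holds for all $x>K$. Now let $x\to\infty$ and then $\varepsilon\to0$.

(3) As in Step 1 above, we may assume $h(t)\le2\log\log t$. Then $w(h/t,t)\asymp h^{-\delta}$. Put
\[
b_0(h,t)=\inf_{\theta>0}\frac{h+\theta t}{(\theta/\lambda)^\alpha}=c_\alpha(\lambda t)^\alpha h^{1-\alpha}.
\]
Since $\Phi(\theta)\le(\theta/\lambda)^\alpha$, we have $b_0\le b$. Evaluating \eqref{eq:b} at the minimiser for $b_0$ gives $b\le b_0\,(1+C(h/t)^\alpha)$. Thus, for large $t$,
\[
b(h(t)-1,t)\le b_0(h(t),t)\le b(h(t),t).
\]
The integrals \eqref{eq:test} for $h$ and $h-1$ converge or diverge together, so Theorem \ref{thm:upper} gives the test. In the example, the substitution $u=\log\log t$ reduces the integral to one comparable with $\int^\infty u^{1/2-\delta-a}\,du$.

(4) We have $\varrho(x)\asymp x^\beta$ for $x\ge1$, so $\E\varrho(\xi)<\infty$ if and only if $\alpha>\beta$. Take an admissible $f$ with $f(t)=t^\alpha/(\log t)^a$ for large $t$. Then $\E f(\xi)<\infty$ if and only if $a>1$. Apply Theorem \ref{thm:rec}.
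\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:vac}}\label{app:A}

Generate the service epochs one at a time. At time $0$, and after an unused epoch, take the next increment of $D''$ as the time to the following epoch. After a used epoch, take the next increment of $D'$. Given the arrivals, each choice depends only on increments already drawn. The resulting spacings are therefore i.i.d.\ copies of $\eta$, independent of the arrivals.

We show by induction that customer $n$ leaves after exactly $n-1$ increments of $D'$ and $R(I_n)$ increments of $D''$ have been drawn. Customer $1$ leaves at the first $D''_j\ge A_1=I_1$, which is the claim for $n=1$.

Assume the claim for $n$. Until customer $n+1$ leaves, the subsequent epochs are
\[
D'_n+D''_j,\qquad j=R(I_n),\,R(I_n)+1,\dots
\]
This customer takes the first of them that is at least $A_{n+1}$. The corresponding $j$ is $\max\{R(I_n),R(A_{n+1}-D'_n)\}=R(I_{n+1})$. \qed

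\section{Proof of Lemma \ref{lem:llt}}\label{app:B}

Put $X=\theta(A_k-t)$ and $v=\alpha H$. Changing measure to $\P_\theta$ gives
\begin{equation}\label{eq:gamma}
\gamma_t(x)=\sqrt{2\pi v}\;\E_\theta\big[e^{X+x};\,X+x\le0\big].
\end{equation}
For $u$ in a bounded set and $t$ large, the characteristic function of $X$ under $\P_\theta$ is $\chi(u)=\exp(-k\Phi(\theta)Q_\theta(u))$, where
\[
Q_\theta(u)=\frac{\Phi(\theta-iu\theta)-\Phi(\theta)+iu\theta\Phi'(\theta)}{\Phi(\theta)} .
\]
Let $Q(u)=(1-iu)^\alpha-1+i\alpha u$. We have $Q_\theta(0)=Q_\theta'(0)=0$, and $Q_\theta''\to Q''$ locally uniformly by \eqref{eq:rv}. Hence $Q_\theta(u)/u^2\to Q(u)/u^2$ locally uniformly. The limit equals $\alpha(1-\alpha)/2$ at $u=0$. Its real part is positive everywhere, because
\[
\operatorname{Re}Q(u)=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty(1-\cos us)\,e^{-s}s^{-1-\alpha}\,ds .
\]
By \eqref{eq:H}, $v\sim\alpha(1-\alpha)k\Phi(\theta)\to\infty$. Therefore $\chi(u/\sqrt v)\to e^{-u^2/2}$. Also, for each $K$ there is a $c_K>0$ such that $|\chi(u)|\le e^{-c_Kvu^2}$ for $|u|\le K$ and large $t$.

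Let $\varphi$ be continuous and integrable, with compactly supported Fourier transform $\hat\varphi(u)=\int e^{-ius}\varphi(s)\,ds$. By Fourier inversion,
\[
\sqrt{2\pi v}\;\E_\theta\varphi(X+x)=\frac1{\sqrt{2\pi}}\int\hat\varphi\Big(\frac u{\sqrt v}\Big)e^{iux/\sqrt v}\chi\Big(\frac u{\sqrt v}\Big)\,du .
\]
This is bounded uniformly in $x$. By dominated convergence, it tends to $\int\varphi$ uniformly for bounded $x$.

As in the usual proof of the local limit theorem, the indicator of a bounded interval $J$ lies between two such functions whose integrals are arbitrarily close. So $\sqrt{2\pi v}\,\P_\theta\{X+x\in J\}$ is bounded uniformly in $x\in\mathbb R$, and tends to the length of $J$ uniformly for bounded $x$. The uniform bound shows that $\gamma_t\le C$, and that the event $\{X+x\le-K\}$ contributes at most $Ce^{-K}$ to \eqref{eq:gamma}. Approximating $e^s$ on $[-K,0]$ by step functions and letting $K\to\infty$, we obtain $\gamma_t(x)\to\int_{-\infty}^0e^s\,ds=1$, uniformly for bounded $x$. \qed

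\begin{thebibliography}{99}

\bibitem{AC} G.~Ascione and L.~Caputo. Scaling limits for some Mittag-Leffler queues. arXiv:2602.16521, 2026.

\bibitem{BM} D.~Bertsimas and G.~Mourtzinou. Transient laws of non-stationary queueing systems and their applications. \emph{Queueing Systems} 25, 1997.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{Bre} L.~Breiman. A delicate law of the iterated logarithm for non-decreasing stable processes. \emph{Ann. Math. Statist.} 39, 1968.

\bibitem{BGS} J.~Butt, N.~Georgiou and E.~Scalas. Queuing models with Mittag-Leffler inter-event times. arXiv:2211.13127, 2022.

\bibitem{CPP} D.~O. Cahoy, F.~Polito and V.~Phoha. Transient behavior of fractional queues and related processes. \emph{Methodol. Comput. Appl. Probab.} 17, 2015.

\bibitem{Dos} B.~T. Doshi. A note on stochastic decomposition in a GI/G/1 queue with vacations or set-up times. \emph{J. Appl. Probab.} 22, 1985.

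\bibitem{Eri} K.~B. Erickson. The strong law of large numbers when the mean is undefined. \emph{Trans. Amer. Math. Soc.} 185, 1973.

\bibitem{Fel} W.~Feller. A limit theorem for random variables with infinite moments. \emph{Amer. J. Math.} 68, 1946.

\bibitem{Fri} C.~Fricker. Note sur un mod\`ele de file GI/G/1 \`a service autonome (avec vacances du serveur). \emph{Adv. Appl. Probab.} 19, 1987.

\bibitem{GI} E.~Gelenbe and R.~Iasnogorodski. A queue with server of walking type (autonomous service). \emph{Ann. Inst. H. Poincar\'e B} 16, 1980.

\bibitem{GSV} N.~Georgiou, E.~Scalas and V.~Vysotsky. A restless time-fractional multiclass queue. Preprint.

\bibitem{HN} R.~Haji and G.~F. Newell. A relation between stationary queue and waiting time distributions. \emph{J. Appl. Probab.} 8, 1971.

\bibitem{JP} N.~C. Jain and W.~E. Pruitt. Lower tail probability estimates for subordinators and nondecreasing random walks. \emph{Ann. Probab.} 15, 1987.

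\bibitem{Jam} L.~F. James. Lamperti-type laws. \emph{Ann. Appl. Probab.} 20, 2010.

\bibitem{KS} S.~Kochen and C.~Stone. A note on the Borel--Cantelli lemma. \emph{Illinois J. Math.} 8, 1964.

\bibitem{LS} T.~L. Lai and D.~Siegmund. A nonlinear renewal theory with applications to sequential analysis I. \emph{Ann. Statist.} 5, 1977.

\bibitem{Lam} J.~Lamperti. An occupation time theorem for a class of stochastic processes. \emph{Trans. Amer. Math. Soc.} 88, 1958.

\bibitem{Lip} M.~Lipschutz. On strong bounds for sums of independent random variables which tend to a stable distribution. \emph{Trans. Amer. Math. Soc.} 81, 1956.

\bibitem{RS} H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41, 1970.

\bibitem{Spi} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 1956.

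\bibitem{Szc} W.~Szczotka. GI/GI/1 queues with infinite means of service time and interarrival time. \emph{Probab. Math. Statist.} 36, 2016.

\end{thebibliography}

\end{document}
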